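\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\theoremstyle{plain}
\newtheorem{assumption}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\Wb}{\bar{\mathbf{W}}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\Qh}{\widehat{\mathbf{Q}}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\hth}{\widehat{\boldsymbol{\theta}}}
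\newcommand{\bde}{\boldsymbol{\delta}}
\newcommand{\bDe}{\boldsymbol{\Delta}}
\newcommand{\bze}{\boldsymbol{\zeta}}
\newcommand{\bio}{\boldsymbol{\iota}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\dto}{\stackrel{d}{\to}}
\newcommand{\pto}{\stackrel{p}{\to}}

\begin{document}

\title{Split-Panel Jackknife in Panel Local Projection:\\
A Short Proof and a Missing Moment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The main theorem of Mei, Sheng and Shi states that the split-panel jackknife
estimator of a panel local projection is asymptotically normal, with no bias
term, when $N/T^{3}\to0$. We give a one-page proof based on a count of pairs of
dates and an exact least-squares identity. The proof also shows that the
statement needs a correction. Under the original assumptions it is true whenever
$N/T$ is bounded, and a bounded third moment of the innovations makes it true on
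the whole range $N/T^{3}\to0$. Some additional condition is unavoidable: for
every sequence of sample sizes in this range with $N/T$ unbounded, we construct
a model that satisfies the original assumptions and violates the conclusion. If
the two half-panel estimators are weighted by their Gram matrices, the
conclusion holds on the whole range under the original assumptions alone.
\end{abstract}

\section{Introduction}

Much of what is known about the output cost of financial crises comes from
regressing future output on a current shock in a panel of countries. These
regressions are the panel form of the local projection (LP) of
\citet{jorda2005}. \citet[MSS hereafter]{mss} show that their fixed-effects (FE)
estimator carries the bias of \citet{nickell1981}. With $N$ units and $T$
periods the bias is of order $1/T$, so it competes with the standard error as
soon as $N$ is comparable to $T$. MSS recommend the split-panel jackknife (SPJ)
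\begin{equation}\label{eq:spj}
\hth^{\rm spj}=2\hth^{\rm fe}-\tfrac12\big(\hth^{\rm fe}_a+\hth^{\rm fe}_b\big),
\end{equation}
where $a$ and $b$ mark the earlier and the later half of the sample period.
Their Theorem~1 asserts that SPJ has a centered normal limit when $N/T^{3}\to0$.

The proof in MSS has three parts. A lemma bounds a covariance between the two
halves by evaluating a fourfold sum of moving-average coefficients. The
estimation error is then expanded in differences of inverse Gram matrices.
Finally, the half-panel scores are said to be $O_p((NT)^{-1/2})$ by a
calculation that is not displayed.

We replace each part by an elementary observation. First, at most $j$ pairs of
dates at distance $j$ lie on opposite sides of the split, which gives the
covariance bound in one line. Second, adding up the three normal equations gives
an exact formula for the SPJ error. Third, a half panel is itself a panel, so the
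central limit theorem that MSS assume already controls the half-panel scores.
No variance of a score has to be computed.

The third observation gives the order $(NT)^{-1/2}+T^{-1}$. The extra term is the
Nickell bias of the half panel, and it dominates when $N/T\to\infty$. In that
regime the last part of the original proof fails, and \emph{the theorem as
printed is false} (Proposition~\ref{prop:counter}). We therefore prove a
corrected statement. Theorem~\ref{thm:main} gives the conclusion of MSS under
their own assumptions when $N/T$ is bounded, which covers every sequence of
sample sizes for which the printed statement is true. It gives the same
conclusion on the whole range $N/T^{3}\to0$ when the innovations have a bounded
third moment. The correction does not affect the leading case $N/T\to c<\infty$
on which MSS base their applications.

\textbf{Literature Review and Contributions}.
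Removing bias by halving a time series goes back to \citet{quenouille1949}, and
\citet{dhaene2015} develop the method for panels. For linear panels with weakly
exogenous regressors, \citet{chudik2018} obtain the residual bias of order
$T^{-2}$ and the condition $N/T^{3}\to0$. Their assumptions differ from those of
MSS, and our counterexample is not directed at their result. From these authors
and MSS we take the general plan of comparing SPJ with a jackknifed score.
\citet{hahn2024} study the higher-order variance of SPJ with independent data.
In their introductory example the correction is a squared difference of
half-sample statistics, a form that our remainder shares. \citet{higgins2026}
builds jackknife $t$-statistics from an assumed joint expansion of the subsample
estimators, with $N/T$ convergent. \citet{shen2026} restate the limit theorem of
MSS and implement the estimator.

Our tools are standard. Counting pairs by their distance is the usual way to
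compute the variance of a stationary mean, and our identity rests on the
within--between decomposition of a sum of squares. The contributions are the
short argument assembled from these tools, the corrected statement, and the
counterexample.

\textbf{Organization}.
Section~\ref{sec:theory} sets out the model and the theorem.
Section~\ref{sec:revisit} presents the counterexample, and
Section~\ref{sec:conclusion} concludes. The Appendix contains all proofs, none of
which invokes a result of MSS.

\section{Models and Theory}\label{sec:theory}

We fix a horizon $h\ge1$ and omit it from the notation. Let $n=T-h$ be the number
of usable periods, which MSS call $T_h$. As in their definitions, the halves
$\cT_a=\{1,\dots,m\}$ and $\cT_b=\{m+1,\dots,n\}$ have the same length $m=n/2$.
The index $k$ always ranges over $\{a,b\}$.

\subsection{Predictive Equation from a Panel VAR}

The observations $\bw_{i,t}=(y_{i,t},\mathbf{x}_{i,t}')'$ are the stationary
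solution of the vector autoregression (VAR)
\begin{equation}\label{eq:var}
\A_0\bw_{i,t}=\boldsymbol{\mu}_i+\sum_{s=1}^{p}\A_s\bw_{i,t-s}+\bu_{i,t},
\qquad \bu_{i,t}=(u^y_{i,t},\bu_{i,t}^{x\prime})',
\end{equation}
where $\A_0$ has unit diagonal and first column $(1,0,\dots,0)'$. MSS work in
their proof with one finite covariance matrix $\E[\bu_{i,t}\bu_{i,t}']$ for all
units. We need only $\sup_i\E\|\bu_{i,t}\|^2<\infty$, which we treat as part of
the model. The following is their first assumption.

\begin{assumption}\label{as:var}
(a) The processes $(\bu_{i,t})_t$, $i\ge1$, are mutually independent. Each is a
strictly stationary martingale difference sequence with
$\E[u^y_{i,t}\mid\bu^x_{i,t}]=0$.
(b) $\det(\A_0-\sum_{s=1}^p\A_sz^s)\ne0$ for all complex $z$ with $|z|\le1$.
\end{assumption}

Stack the regressors as $\W_{i,t}=(\bw_{i,t}',\dots,\bw_{i,t-p+1}')'$. Iterating
(\ref{eq:var}) gives the LP regression
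\begin{equation}\label{eq:lp}
y_{i,t+h}=\alpha_i+\W_{i,t}'\bth+e_{i,t},\qquad t=1,\dots,n,
\end{equation}
where $e_{i,t}$ is the $h$-step forecast error, written $e^{(h)}_{i,t+h}$ in MSS.

Shifting $\bw_{i,t}$ by a unit-specific constant changes neither $e_{i,t}$ nor any
statistic in Section~\ref{sec:spj}. We therefore set $\boldsymbol{\mu}_i=\mathbf{0}$
without loss of generality. Then $\bz_{i,t}=(\W_{i,t}',e_{i,t})'$ is strictly
stationary in $t$ and independent across $i$. Appendix~\ref{app:var} checks that
\begin{equation}\label{eq:facts}
\E[\W_{i,t}e_{i,t}]=\mathbf{0},\qquad
\big\|\E[\bz_{i,s}\bz_{i,t}']\big\|\le C\rho^{|t-s|},
\end{equation}
with constants $C<\infty$ and $\rho\in(0,1)$ that do not depend on $i$.

\subsection{Split-Panel Jackknife}\label{sec:spj}

Let $\hth^{\rm fe}$ be the FE estimator of (\ref{eq:lp}), let $\hth^{\rm fe}_k$ be
the FE estimator that uses only the dates in $\cT_k$, and define $\hth^{\rm spj}$
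by (\ref{eq:spj}). A bar with subscript $k$ denotes a time average over $\cT_k$,
and $\Wb_i=(\Wb_{i,a}+\Wb_{i,b})/2$. As in MSS, put
\[
\Qh_k=\frac1{Nm}\sum_{i=1}^N\sum_{t\in\cT_k}(\W_{i,t}-\Wb_i)(\W_{i,t}-\Wb_i)',
\qquad
\bd^*_{i,t}=\begin{cases}\W_{i,t}-\Wb_{i,b},&t\in\cT_a,\\
\W_{i,t}-\Wb_{i,a},&t\in\cT_b.\end{cases}
\]
The full-sample Gram matrix is $\Qh=(\Qh_a+\Qh_b)/2$. The jackknifed score is
$\bg=N^{-1}\sum_{i=1}^N\bg_i$, where $\bg_i=n^{-1}\sum_{t=1}^n\bd^*_{i,t}e_{i,t}$.
In this notation the second assumption of MSS reads as follows.

\begin{assumption}\label{as:limit}
For some positive-definite $\Q$ and $\R$, as $(N,T)\to\infty$,
\[
\Qh_a\pto\Q,\quad \Qh_b\pto\Q,\quad
\frac nN\sum_{i=1}^N\E[\bg_i\bg_i']\to\R,\quad
\sqrt{Nn}\,(\bg-\E\bg)\dto\cN(\mathbf{0},\R).
\]
\end{assumption}

These are joint limits, so they hold along every sequence on which both $N$ and
$T$ diverge. Our statement involves one further quantity, which is observable and
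measures the disagreement between the two halves:
\[
\br=\frac{\sqrt{Nn}}{4}\,\Qh^{-1}\big(\Qh_a-\Qh_b\big)
\big(\hth^{\rm fe}_a-\hth^{\rm fe}_b\big).
\]

\begin{thm}\label{thm:main}
Let Assumptions \ref{as:var} and \ref{as:limit} hold, and let $(N,T)\to\infty$ with
$N/T^{3}\to0$. Then
\begin{equation}\label{eq:general}
\sqrt{Nn}\,\big(\hth^{\rm spj}-\bth\big)-\br\dto\cN(\mathbf{0},\Q^{-1}\R\Q^{-1}).
\end{equation}
If either $N/T$ is bounded or $\sup_i\E\|\bu_{i,t}\|^3<\infty$, then
$\br\pto\mathbf{0}$, and hence
\begin{equation}\label{eq:clt}
\sqrt{Nn}\,\big(\hth^{\rm spj}-\bth\big)\dto\cN(\mathbf{0},\Q^{-1}\R\Q^{-1}).
\end{equation}
\end{thm}

Display (\ref{eq:clt}) is the conclusion of Theorem~1 in MSS. The proof is in
Appendix~\ref{app:main}.

\begin{rem}\label{rem:weighted}
Replace the simple average in (\ref{eq:spj}) by a matrix-weighted one:
\[
\widetilde{\bth}=2\hth^{\rm fe}-\big(\Qh_a+\Qh_b\big)^{-1}
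\big(\Qh_a\hth^{\rm fe}_a+\Qh_b\hth^{\rm fe}_b\big).
\]
Since $\Qh_a$ and $\Qh_b$ equal $\Qh\pm(\Qh_a-\Qh_b)/2$, we have
$\widetilde{\bth}=\hth^{\rm spj}-\br/\sqrt{Nn}$. By (\ref{eq:general}), the
statement of MSS is true for $\widetilde{\bth}$ on the whole range
$N/T^{3}\to0$ with no additional assumption.
\end{rem}

\section{Revisiting the Rate Condition}\label{sec:revisit}

Could a better argument deliver (\ref{eq:clt}) from Assumptions \ref{as:var} and
\ref{as:limit} alone when $N/T$ is unbounded? The answer is no, even for
independent and identically distributed (i.i.d.)\ innovations. Consider the
two-equation model
\begin{equation}\label{eq:example}
y_{i,t}=u^y_{i,t},\qquad x_{i,t}=y_{i,t-1}+\eta_{i,t},
\end{equation}
at horizon $h=1$. The $u^y_{i,t}$ are i.i.d.\ and equal $\pm1$ with probability
$1/2$ each. The $\eta_{i,t}$ are i.i.d., symmetric, of finite variance, and
independent of the $u^y_{i,t}$.

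\begin{prop}\label{prop:counter}
Model (\ref{eq:example}) satisfies Assumptions \ref{as:var} and \ref{as:limit}.
Given any sequence $(N,T)\to\infty$ with $N/T^{3}\to0$ and $N/T$ unbounded, there
is a fixed distribution of $\eta_{i,t}$ under which
$\sqrt{Nn}\,(\hth^{\rm spj}-\bth)$ is not bounded in probability along that
sequence. In particular, (\ref{eq:clt}) fails.
\end{prop}

The proof is in Appendix~\ref{app:counter}. Informally, the Nickell bias of each
FE estimator is proportional to the inverse of its own Gram matrix. Inversion is
not linear, so the three biases in (\ref{eq:spj}) cancel only up to a term of
order $\|\Qh_a-\Qh_b\|^2/T$. Assumption~\ref{as:limit} sends $\Qh_a-\Qh_b$ to zero
but gives no rate, and rare large values of $\eta_{i,t}$ can make the convergence
arbitrarily slow.

\begin{rem}
Theorem~\ref{thm:main} and Proposition~\ref{prop:counter} determine the scope of
the original statement. Along a sequence with $N/T^{3}\to0$, the two assumptions
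imply (\ref{eq:clt}) if and only if $N/T$ is bounded. We do not claim that three
is the smallest moment exponent that restores the whole range.
\end{rem}

\section{Conclusion}\label{sec:conclusion}

The limit theory of SPJ in panel LP follows from a count of the pairs of dates
that straddle the split and from the three normal equations. When $N$ is at most
of the order of $T$, the theorem of MSS holds as stated. For wider panels with
$N/T^{3}\to0$, it holds once the innovations have a bounded third moment or the
half-panel estimators are weighted as in Remark~\ref{rem:weighted}.

\appendix
\numberwithin{equation}{section}

\section{Technical Appendix}

Throughout the Appendix we drop the unit index where possible and write
$\langle\,\cdot\,\rangle$ for the average over $i=1,\dots,N$. All bounds on moments
are uniform in $i$.

\subsection{Derivation of Eqs.\,(\ref{eq:lp}) and (\ref{eq:facts})}\label{app:var}

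Write (\ref{eq:var}) in companion form $\W_t=\F\W_{t-1}+\bv_t$, where $\bv_t$ is
$\A_0^{-1}\bu_t$ padded with zeros. Assumption~\ref{as:var}(b) gives
$\|\F^j\|=O(\rho^j)$ for some $\rho\in(0,1)$. Thus
$\W_t=\sum_{j\ge0}\F^j\bv_{t-j}$ has bounded second moments, and bounded third
moments if $\bu_t$ does.

The difference $\W_{t+j}-\F^j\W_t$ is a linear combination of
$\bv_{t+1},\dots,\bv_{t+j}$, so it is uncorrelated with $\W_t$. For $j=h$ its first
entry is $e_t$. This gives (\ref{eq:lp}), with $\bth'$ the first row of $\F^h$, and
$\E[\W_te_t]=\mathbf{0}$. For general $j\ge0$ it gives
$\E[\W_{t+j}\W_t']=\F^j\,\E[\W_t\W_t']=O(\rho^j)$. The bound in (\ref{eq:facts})
follows because $\bz_t$ is a fixed linear function of $(\W_t,\W_{t+h})$.

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

\emph{Step 1: the score.}
Within one half there are at most $m$ pairs of dates at any given distance.
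Across the split there are at most $j$ pairs at distance $j$. Hence
(\ref{eq:facts}) gives
\begin{equation}\label{eq:count}
\E\|\bar\bz_k\|^2=O(n^{-1}),\qquad
\big\|\E[\bar\bz_a\bar\bz_b']\big\|\le\frac{C}{m^2}\sum_{j\ge1}j\rho^j=O(n^{-2}).
\end{equation}
By the first bound and the Cauchy--Schwarz and Markov inequalities, the average
over $i$ of a product of two half-panel means is $O_p(n^{-1})$.

Let $\M_\ell=\langle\ell^{-1}\sum_{t=1}^{\ell}\W_te_t\rangle$, which has mean zero.
By the definition of $\bd^*_t$,
\begin{equation}\label{eq:score}
\bg=\M_n-\tfrac12\big\langle\Wb_b\bar e_a+\Wb_a\bar e_b\big\rangle .
\end{equation}
The second bound in (\ref{eq:count}) gives
$\sqrt{Nn}\,\E\bg=O(\sqrt{N/n^3})\to\mathbf{0}$. Therefore
$\sqrt{Nn}\,\bg\dto\cN(\mathbf{0},\R)$ by Assumption~\ref{as:limit}.

\medskip\noindent
\emph{Step 2: the half panels.}
Put $\tau=(Nn)^{-1/2}+n^{-1}$. Step~1 and (\ref{eq:score}) show that
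$\M_n=O_p(\tau)$. They apply equally to the panel of even length
$\ell=2\lfloor m/2\rfloor$, so $\M_\ell=O_p(\tau)$. Since $m\M_m-\ell\M_\ell$ is
either zero or $\langle\W_me_m\rangle=O_p(1)$, also $\M_m=O_p(\tau)$. Define the
half-panel scores
\[
\bze_k=\Big\langle\frac1m\sum_{t\in\cT_k}(\W_t-\Wb_k)e_t\Big\rangle .
\]
Then $\bze_a=\M_m-\langle\Wb_a\bar e_a\rangle=O_p(\tau)$, and $\bze_b$ has the same
distribution by stationarity.

Because $\Wb_k-\Wb=\pm(\Wb_a-\Wb_b)/2$, the Gram matrix of the FE regression on
$\cT_k$ is $\Qh_k-\D$, where
\[
\D=\tfrac14\big\langle(\Wb_a-\Wb_b)(\Wb_a-\Wb_b)'\big\rangle=O_p(n^{-1}).
\]
So $\bde_k=\hth^{\rm fe}_k-\bth$ solves $(\Qh_k-\D)\bde_k=\bze_k$. As
$\Qh_k-\D\pto\Q$, we obtain $\bde_k=O_p(\tau)$.

\medskip\noindent
\emph{Step 3: the identity.}
For $t\in\cT_k$ we have $\bd^*_t=2(\W_t-\Wb)-(\W_t-\Wb_k)$. Multiply by $e_t$,
average, and use the three normal equations:
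\[
\bg=2\Qh\big(\hth^{\rm fe}-\bth\big)-\tfrac12(\Qh_a-\D)\bde_a-\tfrac12(\Qh_b-\D)\bde_b .
\]
With $\bDe=\Qh_a-\Qh_b$, substitute $\Qh_a=\Qh+\bDe/2$ and $\Qh_b=\Qh-\bDe/2$ to get
\[
\Qh\big(\hth^{\rm spj}-\bth\big)-\tfrac14\bDe(\bde_a-\bde_b)
=\bg-\tfrac12\D(\bde_a+\bde_b).
\]
Multiply by $\sqrt{Nn}\,\Qh^{-1}$. The last term becomes
$O_p(\sqrt{Nn}\,\tau/n)=O_p(n^{-1}+\sqrt{N/n^3})=o_p(1)$. Step~1 and Slutsky's
theorem now give (\ref{eq:general}).

\medskip\noindent
\emph{Step 4: the remainder.}
By Step~2, $\|\br\|\le\|\bDe\|\cdot O_p(1+\sqrt{N/n})$.
Assumption~\ref{as:limit} gives $\bDe=o_p(1)$, which settles the case of bounded
$N/T$.

Suppose instead that the third moments are bounded. The matrix
$\bDe=(\Qh_a-\D)-(\Qh_b-\D)$ is the average over $i$ of the difference between the
two half-sample covariance matrices of $\W_{i,t}$. These differences are
independent, have mean zero by stationarity, and have bounded moments of order
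$3/2$ by Minkowski's inequality. For independent mean-zero variables,
$\E|\sum_iX_i|^{3/2}\le2\sum_i\E|X_i|^{3/2}$ \citep[Theorem~2]{vonbahr1965}.
Applied to each entry, this gives $\bDe=O_p(N^{-1/3})$. Hence
$\br=O_p\big(N^{-1/3}+(N/n^3)^{1/6}\big)=o_p(1)$. \qed

\subsection{Proof of Proposition \ref{prop:counter}}\label{app:counter}

We keep the notation of Appendix~\ref{app:main}. Here $\W_t=(y_t,x_t)'$,
$\bth=\mathbf{0}$ and $e_t=y_{t+1}$. Let $q=1+\E\eta_t^2$ and
$\Q=\operatorname{diag}(1,q)$.

\medskip\noindent
\emph{Step 1: the assumptions hold.}
Model (\ref{eq:example}) is a VAR(1) with $\A_0=\mathbf{I}$, nilpotent $\A_1$, and
i.i.d.\ innovations whose coordinates are independent and centered. So
Assumption~\ref{as:var} holds, and with it (\ref{eq:count}).

Each of the sequences $y_ty_{t-1}$, $y_t\eta_t$ and $y_{t-1}\eta_t$ is centered,
square integrable and serially uncorrelated. Expanding $\W_t\W_t'$ therefore gives
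\begin{equation}\label{eq:Qk}
\Qh_k=\Big\langle\frac1m\sum_{t\in\cT_k}\W_t\W_t'\Big\rangle+O_p(n^{-1})
=\operatorname{diag}(1,1+s_k)+O_p(\tau),
\end{equation}
where $s_k=\langle m^{-1}\sum_{t\in\cT_k}\eta_t^2\rangle$. The law of large numbers
yields $\Qh_k\pto\Q$.

An average of $m$ independent signs has fourth moment at most $3/m^2$, and the
$\eta_t$ are independent of the signs. Hence
\begin{equation}\label{eq:L2}
\E\|\Wb_k\bar e_l\|^2=O(n^{-2}),\qquad k,l\in\{a,b\}.
\end{equation}
Thus $\sqrt n\,\bg_i$ differs by $o(1)$ in $L^2$ from
$n^{-1/2}\sum_t\W_{i,t}y_{i,t+1}$, whose second-moment matrix is $\Q$. It follows
that $n\E[\bg_i\bg_i']\to\Q$ and, by independence across $i$, that
$\sqrt{Nn}\,(\bg-\E\bg)=\sqrt{Nn}\,\M_n+o_p(1)$.

Order the pairs $(i,t)$ lexicographically. Start from the $\sigma$-field generated
by all $\eta_{i,t}$, $y_{i,0}$ and $y_{i,1}$, and reveal $y_{i,t+1}$ at step
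$(i,t)$. The terms $\W_{i,t}y_{i,t+1}/\sqrt{Nn}$ are then martingale differences.
Their conditional variances $\W_{i,t}\W_{i,t}'/(Nn)$ sum to $\Q+o_p(1)$ by
(\ref{eq:Qk}). Lindeberg's condition holds because the $\W_{i,t}y_{i,t+1}$ share
one square-integrable distribution. These are the two hypotheses of the martingale
central limit theorem \citep[Theorem~35.12]{billingsley1995}. Applying it to
linear combinations gives $\sqrt{Nn}\,\M_n\dto\cN(\mathbf{0},\Q)$. So
Assumption~\ref{as:limit} holds with $\R=\Q$.

\medskip\noindent
\emph{Step 2: the size of $\br$.}
Pass to a subsequence on which $\lambda=N/n\to\infty$, so that $\tau=O(n^{-1})$.
Counting the signs common to $\Wb_k$ and $\bar e_k$ gives, for $m\ge2$,
\[
\E\bze_k=-\E[\Wb_k\bar e_k]=-m^{-2}(m-1,\;m-2)'.
\]
The variance of $\bze_k$ is $O((Nn)^{-1})$, by (\ref{eq:L2}), the orthogonality of
the terms $\W_te_t$, and independence across $i$. Consequently
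\[
\sqrt{Nn}\,(\bze_a-\bze_b)=O_p(1),\qquad n\bde_b\pto-2\,(1,\;1/q)'.
\]
Let $\xi=s_a-s_b=o_p(1)$ and $\bio=(0,1)'$. By (\ref{eq:Qk}),
$\bDe=\xi\bio\bio'+O_p(n^{-1})$. The two half-panel normal equations give
$(\Qh_a-\D)(\bde_a-\bde_b)=\bze_a-\bze_b-\bDe\bde_b$. Since $\bDe=o_p(1)$ and
$\sqrt\lambda/n\to0$, we conclude that
\begin{align}
4\Qh\br
&=-\sqrt\lambda\,\bDe(\Qh_a-\D)^{-1}\bDe\,(n\bde_b)+o_p(1)\notag\\
&=\big(2q^{-2}+o_p(1)\big)\sqrt\lambda\,\xi^2\,\bio+o_p(1).\label{eq:rsize}
\end{align}
In view of (\ref{eq:general}) and (\ref{eq:rsize}), it remains to choose the
distribution of $\eta_t$ so that $\sqrt\lambda\,\xi^2$ is not bounded in
probability.

\medskip\noindent
\emph{Step 3: the distribution of $\eta_t$.}
Take a further subsequence $(N_j,n_j)$ on which the numbers
$\varepsilon_j=\lambda_j^{-1/8}$ satisfy $\sum_j\varepsilon_j\le1/2$. Put
$L_j=N_jn_j$, and note that $1/L_j\le\varepsilon_j$. Let $\eta_t$ be symmetric, and
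let the distribution of $\eta_t^2$ place mass $1/L_j$ at $\varepsilon_jL_j$ for each
$j$, adding masses if points coincide. The remaining mass, which is at least
$1/2$, is placed at zero. Then $\E\eta_t^2=\sum_j\varepsilon_j<\infty$.

At the $j$th sample size, $L_j\xi/2$ is the sum of the $L_j/2$ independent
symmetric variables $\eta_{i,t}^2-\eta_{i,t+m}^2$, with $i\le N_j$ and $t\in\cT_a$.
Each has modulus $\varepsilon_jL_j$ with probability at least
$2\cdot L_j^{-1}\cdot\frac12=L_j^{-1}$. For independent symmetric variables,
\[
\Pr\Big(\Big|\sum_lX_l\Big|>c\Big)\ge\tfrac12\Pr\Big(\max_l|X_l|>c\Big)
\]
\citep[Section~V.5]{feller1971}. Taking $c=\varepsilon_jL_j/2$ gives
\[
\Pr\big(\sqrt{\lambda_j}\,\xi^2>\lambda_j^{1/4}\big)
=\Pr\big(|\xi|>\varepsilon_j\big)
\ge\tfrac12\Big(1-\big(1-L_j^{-1}\big)^{L_j/2}\Big)
\ge\tfrac12\big(1-\mathrm{e}^{-1/2}\big).
\]
Since $\lambda_j\to\infty$, the variable $\sqrt\lambda\,\xi^2$ is not bounded in
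probability. \qed

\end{document}
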